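# SMOOTH SELECTIONS OF WEAKLY CONVEX MULTIFUNCTIONS: THE DEPENDENCE ON THE TARGET DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the set-valued convexity principle of Ngai and Han, a weakly convex multifunction takes the place of a $C^{1,1}$ mapping. We ask how smooth a selection of such a multifunction can be. We prove that every $\rho$-weakly convex multifunction from $\mathbb R^n$ to Euclidean $\mathbb R^m$ with nonempty compact values has a selection whose derivative is Lipschitz with constant $C_n\rho\sqrt m\log(m+1)$. For each fixed $n\ge2$, the dependence on $m$ is optimal up to the logarithm. For the target $\ell_p^m$, $1\le p\le 2$, the corresponding order is $m^{1/p}$. An application to parametric inequality systems is given.

**Key words:** *weak convexity, multifunction, smooth selection, Ilmanen's lemma, error bound*

**Mathematics Subject Classification:** *49J53, 54C65, 52A20, 90C31*

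## 1 Introduction and Preliminaries

In 1993, Ilmanen obtained the following insertion lemma.

**Theorem 1.1** ([5]; see also [1, 2]). *Let $u\le v$ be real functions on $\mathbb R^n$ such that $u$ and $-v$ are locally weakly convex. Then there is a locally $C^{1,1}$ function $f$ with $u\le f\le v$.*

This is a selection theorem for $F(x)=[u(x),v(x)]$, the simplest example of the following notion ([8, 9, 12]). Throughout, $\mathbb R^n$ is Euclidean, and $Y$ is a finite-dimensional normed space with closed unit ball $B$.

**Definition 1.2.** A multifunction $F:\mathbb R^n\rightrightarrows Y$ is *$\rho$-weakly convex* on a convex set $U$ if, for all $x_1,x_2\in U$ and $t\in[0,1]$,
$$tF(x_1)+(1-t)F(x_2)\subseteq F(tx_1+(1-t)x_2)+\rho\eta B,\qquad \eta:=\tfrac12t(1-t)\|x_1-x_2\|^2. \tag{1.1}$$

Polyak [10] proved that regular $C^{1,1}$ mappings send small balls to convex sets. Uderzo [14] extended this to sums of a $C^{1,1}$ mapping and a convex multifunction. Ngai and Han [8] extended it to weakly convex multifunctions, with $\rho$ in the role of the Lipschitz constant of the derivative. This suggests a question: *does a $\rho$-weakly convex multifunction contain a $C^{1,1}$ mapping $f$, and how large must $\operatorname{Lip}(Df)/\rho$ be?* For Uderzo's sums the local question is easy, because a convex multifunction has affine selections near interior points of its domain.

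Let $\Gamma_n(Y)$ be the infimum of the numbers $\Gamma$ such that every $\rho$-weakly convex $F:\mathbb R^n\rightrightarrows Y$, $\rho>0$, with nonempty compact values has a differentiable selection with $\operatorname{Lip}(Df)\le\Gamma\rho$. We prove that
$$c\,m^{1/p}\le\Gamma_n(\ell_p^m)\le C_n\,m^{1/p}\log(m+1)\qquad(n\ge2,\ 1\le p\le2), \tag{1.2}$$
where $c>0$ is absolute. Moreover, $\Gamma_n(Y)\le C_nm\log(m+1)$ for every $m$-dimensional $Y$, while $\Gamma_1(Y)=1$. We do not know whether the logarithm is needed, and we do not estimate $C_n$.

The closest general result is the finiteness principle of Fefferman, Israel and Luli [3]. It reduces the existence of a smooth selection to the same problem on finite sets of bounded cardinality, at the cost of an unspecified constant depending on $n$ and $m$. Our scheme of removing thick directions and patching local solutions is in the spirit of their proof. The new point is to arrange that the patching errors are almost orthogonal. The Steiner point gives Lipschitz selections of Lipschitz multifunctions with a loss of order $\sqrt m$ (see [11]). It does not help here, since it is not differentiable even for $F(x)=[0,1-|x|]$ near $0$. Other classes of multifunctions with smooth selections are studied in [13].

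We now fix some tools. Closed balls are written $B[a,r]$. Relation (1.1) implies that the values of $F$ are convex. By induction on the number of points, it also gives, for each convex combination $x=\sum p_ix_i$ in $U$,
$$\sum p_iF(x_i)\subseteq F(x)+\frac\rho2\sum p_i\|x_i-x\|^2B. \tag{1.3}$$
Suppose that the values are nonempty, compact and convex, and let $\sigma_F(x,\xi)=\max_{y\in F(x)}\langle\xi,y\rangle$. By separation, (1.1) holds if and only if
$$\sigma_F(\cdot,\xi)-\tfrac\rho2\|\xi\|_*\|\cdot\|^2\ \text{ is concave on $U$ for every }\xi\in Y^* \tag{1.4}$$
(see also [7]).

We use John's theorem [6] in two forms. Every nonempty compact convex $Z\subseteq\mathbb R^m$ satisfies
$$u+E\subseteq Z\subseteq u+mE \tag{1.5}$$
for some point $u$ and some, possibly degenerate, ellipsoid $E$ centered at $0$. Also, the Banach–Mazur distance $d(Y,\ell_2^m)$ is at most $\sqrt m$ when $\dim Y=m$.

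In Sections 2 and 3, $C$ denotes constants depending only on $n$, and $\alpha\lesssim\beta$ means $\alpha\le C\beta$. The *partition at scale $d$* is a smooth partition of unity $(\psi_b)$ on $\mathbb R^n$, indexed by the points of a lattice, such that
$$\operatorname{supp}\psi_b\subseteq B[b,d/8],\qquad\|D\psi_b\|\lesssim d^{-1},\qquad\|D^2\psi_b\|\lesssim d^{-2},$$
and each point lies in at most $C$ supports. When patching on a closed ball, we use only those $b$ whose supports meet that ball.

## 2 Approximate Selections

In this section, $N$ is a subspace of Euclidean $\mathbb R^m$, and $P_V$ denotes the orthogonal projection onto a subspace $V$. We put $T:=14n^2$.

**Lemma 2.1.** *Let $H$ be $\rho$-weakly convex on $B[a,n\delta]$, with nonempty closed values in $N$. There is an affine mapping $A':\mathbb R^n\to N$ such that*
$$d(A'(x),H(x))\le\tfrac12\rho n^2\delta^2\quad\text{on }B[a,\delta].$$
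*If an affine $A:\mathbb R^n\to N$ satisfies $d(A(x),H(x))\le e$ on $B[a,n\delta]$, then one can also require $\|A'-A\|\le e$ on $B[a,\delta]$ and $\|DA'-DA\|\le e/\delta$.*

*Proof.* A regular simplex circumscribed about $B[a,\delta]$ has its vertices $v_i$ at distance $n\delta$ from $a$. Choose $A'(v_i)\in H(v_i)$ and extend affinely. The first assertion follows from (1.3). For the second, take $A'(v_i)$ nearest to $A(v_i)$. Then $\|A'-A\|\le e$ on the simplex, which gives both bounds. □

The next lemma gives an approximate selection that has some room around it, at a logarithmic cost.

**Lemma 2.2.** *Let $H$ be $12$-weakly convex on $B[0,1]$, with nonempty closed values in $N\cap TB$. Then $H$ is $C$-Lipschitz on $B[0,3/4]$ for the Hausdorff distance. For $0<s\le1/4$, there is a smooth $g:B[0,1/2]\to N$ with*
$$\|g\|+\|Dg\|\lesssim1,\qquad\|D^2g\|\lesssim\log(1/s),$$
$$g(x)+\frac{s^4}{2m}\big(H(x)-H(x)\big)\subseteq H(x)+Cs^6B. \tag{2.1}$$

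*Proof.* For unit $\xi$, the concave functions in (1.4) are uniformly bounded on $B[0,1]$. They are therefore uniformly Lipschitz on $B[0,3/4]$, which proves the first assertion.

We claim that there are $q\in(0,1/(4n)]$ and $C_1,C_2$, depending only on $n$, with the following property for every integer $k\ge0$. If $B[a,\delta]\subseteq B[0,1]$ and an affine $A:\mathbb R^n\to N$ satisfies $d(A,H)\le T\delta^2$ on $B[a,\delta]$, then some smooth $g_0:B[a,\delta/2]\to N$ satisfies
$$d(g_0,H)\le Tq^{2k}\delta^2,\quad\|g_0-A\|\le C_1\delta^2,\quad\|Dg_0-DA\|\le C_1\delta,\quad\|D^2g_0\|\le C_2k.$$

For $k=0$, take $g_0=A$. To pass from $k$ to $k+1$, use the partition at scale $q\delta$. Lemma 2.1 gives affine mappings $A_b$ with $d(A_b,H)\le T(q\delta)^2$ on $B[b,q\delta]$. The induction hypothesis applied to them gives mappings $g_b$ with
$$\|g_b-A\|\le(C_1q^2+T)\delta^2,\qquad\|Dg_b-DA\|\le(C_1q+T/q)\delta .$$
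Put $g_0=\sum\psi_bg_b$. The distance estimate follows from the convexity of $H(x)$. Differentiating $g_0-A=\sum\psi_b(g_b-A)$ gives
$$\|Dg_0-DA\|\le C(C_1q+T/q)\delta,\qquad\|D^2g_0\|\le C_2k+C(C_1+T/q^2),$$
where $C\ge1$ depends only on the partition. Choose $q$ with $Cq\le1/2$, then $C_1=2CT/q$ and $C_2=C(C_1+T/q^2)$. This proves the claim.

Apply the claim with $a=0$, $\delta=1$, $A=0$ and the least $k$ such that $q^k\le s^3$. Then $d(g_0,H)\le Ts^6$ and $\|D^2g_0\|\lesssim\log(1/s)$.

Next take the partition at scale $s^2$. By (1.5), there are points $u_b$ with
$$u_b+\frac1{2m}(H(b)-H(b))\subseteq H(b).$$
Since $H$ is Lipschitz, $g_1=\sum\psi_bu_b$ satisfies
$$g_1(x)+\frac1{2m}(H(x)-H(x))\subseteq H(x)+Cs^2B,$$
and $\|D^ig_1\|\lesssim s^{-2i}$ for $i=0,1,2$. The mapping $g=(1-s^4)g_0+s^4g_1$ has the required properties. □

**Lemma 2.3.** *Let $N=V\oplus W$ be an orthogonal decomposition, and let $Z\subseteq N$ be closed and convex. Suppose that $0<\Delta\le r/2$ and*
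$$r(B\cap V)\subseteq Z+\Delta B.$$
*Then for every $z\in Z$ with $\|z\|\le\Delta$, there is $z'\in Z\cap W$ such that*
$$\|z'-P_Wz\|\le\frac{4\Delta}{r}\|P_Vz\|.$$

*Proof.* We may assume that $P_Vz\ne0$. The set
$$Z_0=\{p\in Z:\ \|p\|\le r+\Delta,\ \|P_Wp\|\le\Delta\}$$
is compact and convex. For each unit $v\in V$, it contains a point $p$ with $\langle v,p\rangle\ge r-\Delta\ge r/2$. By separation, $P_VZ_0\supseteq\frac r2(B\cap V)$. Choose $p\in Z_0$ with $P_Vp=-\frac r2P_Vz/\|P_Vz\|$, and put
$$z'=(1-\mu)z+\mu p,\qquad\mu=\frac{\|P_Vz\|}{\|P_Vz\|+r/2}.$$
Then $P_Vz'=0$ and $\|z'-P_Wz\|=\mu\|P_W(p-z)\|\le2\mu\Delta$, as required. □

## 3 The Selection Theorem for Weakly Convex Multifunctions

Our main theorem is local, and it allows unbounded values.

**Theorem 3.1.** *Let $\mathbb R^m$ be Euclidean, and let $\rho,R>0$. Suppose that $F:\mathbb R^n\rightrightarrows\mathbb R^m$ is $\rho$-weakly convex, with nonempty closed values, on $B[a_0,R]$. Then $F$ has a differentiable selection $f$ on $B[a_0,R/(4n)]$ with*
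$$\operatorname{Lip}(Df)\le C_n\,\rho\sqrt m\,\log(m+1), \tag{3.1}$$
*where $C_n$ depends only on $n$. If $F$ is $\rho$-weakly convex on $\mathbb R^n$ and has nonempty compact values, then it has such a selection on $\mathbb R^n$.*

We pass to smaller and smaller balls. At each stage, we prescribe the selection affinely in the directions where the current values are thick, and continue in the orthogonal complement. The patching error of a stage lies, up to a small term, in the directions removed at that stage and the next. Summing these errors by orthogonality gives the factor $\sqrt m$.

*Proof.* By scaling, assume that $\rho=1$. Put
$$s=(c_0/m)^5,\qquad\tau=s^3,\qquad L=\log(1/s),\qquad K=s^{-1/4},\qquad\lambda=4L^2ms,$$
where $c_0\in(0,1)$ will be small, depending only on $n$. The constants implicit in Steps 1–5 do not depend on $c_0$. Since $m\le s^{-1/5}$, all the quantities
$$L^{-1},\qquad L\tau,\qquad m\lambda,\qquad Lm\sqrt{K\lambda},\qquad L\sqrt m/K \tag{3.2}$$
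tend to $0$ as $c_0\to0$, uniformly in $m$. We take them as small as needed.

**Step 1. Cells.** Consider a quadruple $S=(a,\delta,A,N)$, where $B[a,\delta]\subseteq B[a_0,R]$, the mapping $A:\mathbb R^n\to\mathbb R^m$ is affine, and $N$ is a subspace of $\mathbb R^m$. Put
$$G(x)=F(x)\cap(A(x)+N),\qquad\rho_N=(1+1/m)^{m-\dim N}<3.$$
We call $S$ a *cell* if the following two conditions hold.

(i) $d(A(x),G(x))\le\frac T2\delta^2$ for all $x\in B[a,\delta]$.

(ii) If $x_i\in B[a,\delta]$, $y_i\in G(x_i)$ and $\|y_i-A(x_i)\|\le2T\delta^2$ for $i=1,2$, then, for $t\in[0,1]$ and $\eta$ as in (1.1),
$$d\big(ty_1+(1-t)y_2,\ G(tx_1+(1-t)x_2)\big)\le\rho_N\eta.$$

By Lemma 2.1, there is a cell $(a_0,R/n,A_0,\mathbb R^m)$, which we call the root.

For any cell, the multifunction
$$H(x)=(G(x)-A(x))\cap T\delta^2B$$
is $12$-weakly convex on $B[a,\delta]$. Indeed, let $y\in tH(x_1)+(1-t)H(x_2)$ and $x=tx_1+(1-t)x_2$. By (i) and (ii), there are $z,z_0\in G(x)-A(x)$ with $\|z-y\|\le3\eta$ and $\|z_0\|\le T\delta^2/2$. With $\mu=3\eta/(T\delta^2/2+3\eta)$, the point $(1-\mu)z+\mu z_0$ belongs to $H(x)$ and lies within $9\eta$ of $z$.

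Rescale $x$ by $\delta$ and the values by $\delta^2$, which preserves weak convexity constants. Lemma 2.2 shows that $H$ is $C\delta$-Lipschitz on $B[a,3\delta/4]$. It also gives a smooth $g$ on $B[a,\delta/2]$, with $g-A$ taking values in $N$, such that
$$\|g-A\|\lesssim\delta^2,\qquad\|Dg-DA\|\lesssim\delta,\qquad\|D^2g\|\lesssim L, \tag{3.3}$$
$$g(x)-A(x)+\frac{s^4}{2m}(H(x)-H(x))\subseteq H(x)+C\tau^2\delta^2B. \tag{3.4}$$

**Step 2. The children of a cell.** Put $\delta'=\tau\delta$, and use the partition at scale $\delta'$ on $B[a,\delta/4]$. For each index $b$ we have $B[b,n\delta']\subseteq B[a,\delta/2]$. Apply Lemma 2.1 to $H$ and to the first-order Taylor polynomial of $g-A$ at $b$. We obtain an affine $A_b$, with $A_b-A$ taking values in $N$, such that on $B[b,\delta']$
$$d(A_b-A,H)\le6n^2\delta'^2,\qquad\|A_b-g\|\lesssim L\delta'^2,\qquad\|DA_b-Dg\|\lesssim L\delta'. \tag{3.5}$$

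Let $E\subseteq N$ be an ellipsoid given by (1.5) for $H(b)$. Let $V_b$ be the span of its principal semi-axes of length at least $s\delta^2$, and put $N_b=N\cap V_b^\perp$. Then $P_{N_b}E\subseteq s\delta^2B$. Since $H$ is $C\delta$-Lipschitz,
$$\operatorname{diam}P_{N_b}H(x)\lesssim ms\delta^2\qquad(x\in B[b,\delta']). \tag{3.6}$$
Also $2s\delta^2(B\cap V_b)\subseteq H(b)-H(b)$. Hence (3.4), (3.5) and the Lipschitz property give, for $x\in B[b,\delta']$,
$$r(B\cap V_b)\subseteq G(x)-A_b(x)+CL\delta'^2B,\qquad r:=s^5\delta^2/m.$$
Lemma 2.3 therefore applies with $\Delta=L^2\delta'^2$, for which $4\Delta/r=\lambda$. Writing $G_b(x)=F(x)\cap(A_b(x)+N_b)\subseteq G(x)$, we obtain the following property.

(P) *If $x\in B[b,\delta']$, $z\in G(x)-A_b(x)$ and $\|z\|\le L^2\delta'^2$, then some $z'\in G_b(x)-A_b(x)$ satisfies $\|z'-P_{N_b}z\|\le\lambda\|P_{V_b}z\|$.*

We check that $S_b=(b,\delta',A_b,N_b)$ is a cell, using $\lambda\le1/(6m)$. By (3.5) and (P),
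$$d(A_b(x),G_b(x))\le(1+\lambda)6n^2\delta'^2\le\tfrac T2\delta'^2,$$
which is (i).

Now let $x_i,y_i$ be as in (ii) for $S_b$, and let $x,y$ be their convex combinations. By (3.5),
$$\|y_i-A(x_i)\|\le T\delta^2+(6n^2+2T)\delta'^2\le2T\delta^2.$$
So (ii) for $S$ gives $z\in G(x)-A_b(x)$ within $\rho_N\eta$ of the point $y-A_b(x)\in N_b$. In particular, $\|z\|\lesssim\delta'^2$ and $\|P_{V_b}z\|\le\rho_N\eta$. If $V_b=\{0\}$, this already proves (ii) for $S_b$. Otherwise, (P) gives
$$d(y,G_b(x))\le(1+\lambda)\rho_N\eta\le\rho_{N_b}\eta.$$
Thus the $S_b$ are cells. We call them the *children* of $S$.

**Step 3. Patching.** Fix $J\ge1$, and form $J$ generations of descendants of the root. Cells of generation $j$ have radius $\delta_j=\tau^jR/n$. For each cell $S=(a,\delta,A,N)$ of this tree, define a smooth mapping $f_S$ on $B[a,\delta/4]$ by
$$f_S=A\quad\text{in generation }J,\qquad f_S=\sum_b\psi_bf_b\quad\text{otherwise},$$
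where $f_b:=f_{S_b}$. By backward induction, $f_S-A$ takes values in $N$, and
$$d(f_S(x),G(x))\le\tfrac T2\delta_J^2,\qquad\|f_S-A\|\le C_3\delta^2,\qquad\|Df_S-DA\|\le C_3\delta. \tag{3.7}$$
The first estimate uses $G_b\subseteq G$ and the convexity of $G(x)$. For the others, (3.5) and the induction hypothesis give, on $B[b,\delta'/4]$,
$$\|f_b-g\|\lesssim(C_3+L)\delta'^2,\qquad\|Df_b-Dg\|\lesssim(C_3+L)\delta'. \tag{3.8}$$
The same bounds follow for $f_S-g=\sum\psi_b(f_b-g)$. Since $L\tau$ is small, it suffices to let $C_3$ exceed the constants in (3.3) by one.

Fix $x\in B[a,\delta/4]$ and a unit vector $e\in\mathbb R^n$, and write $\partial$ for differentiation along $e$. If $S$ is not in the last generation, then
$$\partial^2f_S(x)=\sum_b\psi_b(x)\,\partial^2f_b(x)+\mathcal R_S. \tag{3.9}$$
Since $\sum\partial\psi_b=\sum\partial^2\psi_b=0$, for any index $\beta$ with $x\in\operatorname{supp}\psi_\beta$ we have
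$$\mathcal R_S=\sum_b\Big(\partial^2\psi_b\,(f_b-f_\beta)+2\,\partial\psi_b\,\partial(f_b-f_\beta)\Big)(x). \tag{3.10}$$
By (3.8),
$$\mathcal R_S\in N,\qquad\|\mathcal R_S\|\lesssim L. \tag{3.11}$$

We shall prove, by backward induction on the generation, that
$$\|D^2f_S\|\le C_4\sqrt m\,L\le K. \tag{3.12}$$
This is trivial in generation $J$. Let $S$ be of generation $j_0<J$, and assume the bound $K$ for all later generations.

Fix $x$, $e$ and a unit vector $\xi\in\mathbb R^m$. Starting from $S_{j_0}=S$, choose $S_{j+1}$ among the children of $S_j$ with $\psi_b(x)>0$ so as to maximize $|\langle\xi,\partial^2f_b(x)\rangle|$. Index all objects attached to $S_j$ by $j$. By (3.9),
$$|\langle\xi,\partial^2f_S(x)\rangle|\le\sum_{j=j_0}^{J-1}|\langle\xi,\mathcal R_j\rangle|. \tag{3.13}$$
The spaces $V_j=N_{j-1}\cap N_j^\perp$, $j_0<j\le J$, are pairwise orthogonal. Let $\chi_j=1$ if $V_j\ne\{0\}$, and $\chi_j=0$ otherwise. Then
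$$\sum_j\chi_j\le m,\qquad\sum_j\|P_{V_j}\xi\|\le\sqrt m. \tag{3.14}$$
For $j_0\le j<J$, put
$$\omega_j=\delta_j^{-2}\operatorname{diam}P_{N_{j+1}}H_j(x).$$
By (3.6), $\omega_j\lesssim ms$.

**Step 4. The error in the thin directions.** We show that, for $j_0\le j\le J-2$,
$$\|P_{N_{j+2}}\mathcal R_j\|\lesssim L\sqrt{K\Omega_j},\qquad\Omega_j:=\omega_{j+1}+\lambda\chi_{j+1}+\tau^{2(J-j-1)}. \tag{3.15}$$
Note that $0<\Omega_j\le1$. Write $\delta'=\delta_{j+1}$, let $\beta$ be the index of the child $S_{j+1}$, and let $\zeta\in N_{j+2}$ be a unit vector.

Let $w=\sigma_{H_{j+1}}(\cdot,\zeta)+\sigma_{H_{j+1}}(\cdot,-\zeta)\ge0$ be the width of $H_{j+1}$ in the direction $\zeta$. For $\|h\|\le\delta'/8$, (1.4) gives
$$w(x+h)\le w(x+h)+w(x-h)\le2\omega_{j+1}\delta'^2+24\|h\|^2. \tag{3.16}$$

Put $x'=x+h$, and let $b$ be any index with $x\in\operatorname{supp}\psi_b$. Then $x'\in B[b,\delta'/4]\cap B[\beta,\delta'/4]$. By (3.7), there is $z_b\in G_j(x')-A_\beta(x')$ within $C\delta_J^2$ of $f_b(x')-A_\beta(x')$. By (3.5) and (3.8), $\|z_b\|\lesssim L\delta'^2$. So (P) gives $z_b'\in G_{j+1}(x')-A_\beta(x')$ with
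$$\|z_b'\|\lesssim L\delta'^2,\qquad|\langle\zeta,z_b'-z_b\rangle|\lesssim\lambda\chi_{j+1}L\delta'^2.$$
By (i), we can fix $z_0\in H_{j+1}(x')$ with $\|z_0\|\le T\delta'^2/2$. For a suitable $C$, the point $z_0+(z_b'-z_0)/(CL)$ also lies in $H_{j+1}(x')$. Therefore
$$|\langle\zeta,z_b'-z_0\rangle|\lesssim Lw(x').$$
Apply these estimates to $b$ and to $\beta$, and use (3.16). The function $u=\langle\zeta,f_b-f_\beta\rangle$ then satisfies
$$|u(x+h)|\lesssim L\big(\Omega_j\delta'^2+\|h\|^2\big)\qquad(\|h\|\le\delta'/8).$$
By the induction hypothesis, $\|D^2u\|\le2K$. Taylor's formula with $\|h\|=\delta'\sqrt{\Omega_j/K}\le\delta'/8$ now gives
$$|u(x)|\lesssim L\Omega_j\delta'^2,\qquad\|Du(x)\|\lesssim L\sqrt{K\Omega_j}\,\delta'.$$
Substituting in (3.10) proves (3.15).

**Step 5. Summation.** Suppose that $j\le J-2$ and $V_{j+1}=V_{j+2}=\{0\}$. For $i=j,j+1$, the set $H_i(x)$ then has diameter $\omega_i\delta_i^2<T\delta_i^2/2$. By (i), it does not meet the sphere of radius $T\delta_i^2$. By convexity, it is all of $G_i(x)-A_i(x)$. Since $G_j(x)=G_{j+1}(x)$, we obtain
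$$\omega_j=\tau^2\omega_{j+1}.$$
By (3.14), this identity holds for all but at most $2m+1$ indices $j\in\{j_0,\dots,J-1\}$. Hence
$$\sum_j\sqrt{\omega_j}\le Cm\sqrt{ms}+\tau\sum_j\sqrt{\omega_j}.$$
Consequently,
$$\sum_{j=j_0}^{J-2}\sqrt{\Omega_j}\lesssim m\sqrt{ms}+m\sqrt\lambda+\tau\lesssim m\sqrt\lambda.$$

For $j\le J-2$, decompose $\mathcal R_j$ according to $N_j=V_{j+1}\oplus V_{j+2}\oplus N_{j+2}$. Use (3.11) on the first two components and (3.15) on the third. For $j=J-1$, use (3.11) alone. Then (3.13), (3.14) and (3.2) give
$$|\langle\xi,\partial^2f_S(x)\rangle|\lesssim L+L\sum_j\|P_{V_j}\xi\|+Lm\sqrt{K\lambda}\lesssim L\sqrt m.$$
This proves the first inequality in (3.12), with $C_4$ independent of $J$, $j_0$ and $c_0$. The second follows from (3.2), and the induction is complete.

Now fix $c_0$, so that $L\lesssim\log(m+1)$, and let $J\to\infty$. By (3.7), (3.12) and the Arzelà–Ascoli theorem, a subsequence of the mappings attached to the root converges in $C^1$ on $B[a_0,R/(4n)]$. The limit satisfies (3.1). It is a selection because the values of $F$ are closed.

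For the global assertion, take $a_0=0$ and let $R\to\infty$. The local selections are uniformly bounded at $0$ and at the standard basis vectors, since the values of $F$ are bounded. By (3.1), their derivatives at $0$ are bounded too. A second application of the Arzelà–Ascoli theorem completes the proof. □

**Corollary 3.2.** *If $\dim Y=m$, then*
$$\Gamma_n(Y)\le C_n\,d(Y,\ell_2^m)\sqrt m\log(m+1)\le C_n\,m\log(m+1).$$
*In particular, the upper bound in (1.2) holds.*

*Proof.* Choose a Euclidean norm $|\cdot|$ with $|y|\le\|y\|\le d(Y,\ell_2^m)|y|$, and apply Theorem 3.1. For $1\le p\le2$, one has $d(\ell_p^m,\ell_2^m)\le m^{1/p-1/2}$. □

## 4 Sharpness of the Estimate

**Theorem 4.1.** *There is an absolute constant $\rho_0$ with the following property. For every $m$, there is a multifunction $F:\mathbb R^2\rightrightarrows\mathbb R^m$, whose values are nonempty compact boxes, such that for every $1\le p<\infty$:*

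(a) *$F$ is $\rho_0$-weakly convex as a multifunction into $\ell_p^m$;*

(b) *every differentiable selection $f$ of $F$ on $[0,1]\times[-1,1]$ has $\operatorname{Lip}(Df)\ge m^{1/p}$ for the norm of $\ell_p^m$.*

*Consequently, the lower bound in (1.2) holds.*

*Proof.* Put
$$l_j=\big(2m(m+1)\big)^{1-j},\qquad d_j=\frac{l_j}{2m}=(m+1)l_{j+1}.$$
Fix a smooth function $\theta$, equal to $1$ on $[-1/2,1/2]$ and supported in $(-1,1)$. For $j=1,\dots,m$, let
$$h_j(x_1,x_2)=l_jx_2\,\theta(x_2/l_j)\cos(\pi x_1/l_j).$$
By scaling, $\|D^2h_j\|\le M$ for an absolute constant $M$.

Let $w_j$ be the even $C^1$ function on $\mathbb R$ that vanishes for $|t|\ge d_j$ and satisfies
$$w_j''(t)=1\quad(l_{j+1}<|t|<d_j),\qquad w_j''(t)=-m\quad(|t|<l_{j+1}).$$
It exists because $d_j-l_{j+1}=ml_{j+1}$, and it is nonnegative. Define
$$F(x)=\prod_{j=1}^m\big[h_j(x)-w_j(x_2),\ h_j(x)+w_j(x_2)\big].$$

(a) The support function
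$$\sigma_F(x,\xi)=\sum_j\big(\xi_jh_j(x)+|\xi_j|w_j(x_2)\big)$$
is $C^1$ in $x$, and smooth off finitely many horizontal lines. Off these lines, its second derivative in a unit direction $e=(e_1,e_2)$ is at most $\sum_j|\xi_j|q_j$, where
$$q_j=|D^2h_j(x)(e,e)|+w_j''(x_2)e_2^2.$$
If $|x_2|\ge l_j$, then $q_j=0$. If $|x_2|<l_{j+1}$, then
$$q_j\le\pi^2\frac{l_{j+1}}{l_j}+2\pi|e_2|-me_2^2\le\frac{\pi^2}{4m}+\frac{\pi^2}{m}\le\frac{13}m.$$
At most one index falls under neither case, and for it $q_j\le M+1$. So the second derivative is at most $(M+14)\|\xi\|_\infty$.

The dual norm of $\ell_p^m$ dominates $\|\cdot\|_\infty$. Hence (1.4) holds with $\rho_0=M+14$ along nonhorizontal lines, and by continuity along all lines.

(b) Suppose that $\Lambda=\operatorname{Lip}(Df)<m^{1/p}$. In particular, $\Lambda<m$. Put $v(t)=\partial_2f(t,0)$. Since $w_j(\pm d_j)=0$, the $j$th coordinate of $f$ satisfies
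$$f_j(t,\pm d_j)=\pm l_jd_j\cos(\pi t/l_j).$$
Taylor's formula gives $|f_j(t,d_j)-f_j(t,-d_j)-2d_jv_j(t)|\le\Lambda d_j^2$. Therefore
$$|v_j(t)-l_j\cos(\pi t/l_j)|\le\Lambda d_j/2\le l_j/4.$$
Thus $v_j$ changes by at least $l_j$ between consecutive multiples of $l_j$. As $1/l_j$ is an integer, $\int_0^1|v_j'|\,dt\ge1$. The mapping $v$ is $\Lambda$-Lipschitz, so Jensen's inequality yields
$$\Lambda^p\ge\int_0^1\|v'(t)\|_p^p\,dt=\sum_{j=1}^m\int_0^1|v_j'(t)|^p\,dt\ge m,$$
a contradiction.

For $n>2$, let $F$ depend only on the first two coordinates. We conclude that $\Gamma_n(\ell_p^m)\ge m^{1/p}/\rho_0$ for all $n\ge2$. □

The restriction $n\ge2$ is necessary.

**Proposition 4.2.** *For every finite-dimensional normed space $Y\ne\{0\}$, one has $\Gamma_1(Y)=1$.*

*Proof.* Let $F:\mathbb R\rightrightarrows Y$ be $\rho$-weakly convex with nonempty compact values, and let $q\ge1$ be an integer. To each $y\in\prod_{|k|\le q^2}F(k/q)$, assign the set of all $z$ in this product such that
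$$\big\|z_k-\tfrac12(y_{k-1}+y_{k+1})\big\|\le\frac{\rho}{2q^2}\qquad(|k|<q^2).$$
These sets are convex, and they are nonempty by (1.1). The assignment has closed graph, so Kakutani's theorem gives a fixed point.

Let $f_q$ be its piecewise affine interpolant on $[-q,q]$. Its slope jumps by at most $\rho/q$ at each node, and $d(f_q(x),F(x))\le\rho/(8q^2)$. The values $f_q(0)$ and $f_q(1)$ are bounded. Hence a subsequence converges locally uniformly to a selection with $\rho$-Lipschitz derivative. So $\Gamma_1(Y)\le1$, and single-valued quadratic mappings give equality. □

## 5 Application: Parametric Inequality Systems

Consider the solution set
$$\Sigma(x)=\{y\in\mathbb R^m:\ \varphi_i(x,y)\le0\ \text{ for all }i\in I\},$$
where $x\in\mathbb R^n$ is a parameter, $\mathbb R^m$ is Euclidean, and $I$ is any nonempty index set.

**Theorem 5.1.** *Let $\rho,\kappa>0$. Suppose that each function $\varphi_i(x,y)+\frac\rho2\|x\|^2$ is finite and convex on $\mathbb R^n\times\mathbb R^m$. Suppose also that, for every $x\in B[a,R]$, the set $\Sigma(x)$ is nonempty and*
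$$d(y,\Sigma(x))\le\kappa\sup_{i\in I}\max\{\varphi_i(x,y),0\}\qquad(y\in\mathbb R^m). \tag{5.1}$$
*Then there is a differentiable solution $f(x)\in\Sigma(x)$ on $B[a,R/(4n)]$ with*
$$\operatorname{Lip}(Df)\le C_n\,\kappa\rho\sqrt m\log(m+1).$$

*Proof.* The sets $\Sigma(x)$ are closed. Let $y_1\in\Sigma(x_1)$ and $y_2\in\Sigma(x_2)$, with $x_1,x_2\in B[a,R]$. At the point $t(x_1,y_1)+(1-t)(x_2,y_2)$, each $\varphi_i$ is at most $\rho\eta$. By (5.1), $\Sigma$ is $\kappa\rho$-weakly convex on $B[a,R]$, and Theorem 3.1 applies. □

**Remark 5.2.** No strictly feasible point is required. For a finite system $\langle a_i,y\rangle\le b_i(x)$ with fixed vectors $a_i$, Hoffman's theorem [4] gives (5.1) whenever the system is solvable, with $\kappa$ depending only on the $a_i$.

For $n\ge2$, the factor $\sqrt m$ in Theorem 5.1 cannot be replaced by a smaller power of $m$. To see this, take $F$ from Theorem 4.1 and $\varphi_\xi(x,y)=\langle\xi,y\rangle-\sigma_F(x,\xi)$ for $\|\xi\|_2=1$. Then $\Sigma=F$, $\kappa=1$ and $\rho=\rho_0$.
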